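# Noisy Labels Help on Every $k$-Means Instance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noisy cluster labels are known to yield near-optimal $k$-means solutions when every cluster is large or keeps most of its labels. We ask what remains true when entire clusters vanish from the labeling. Write the $k$-means objective as a sum, over all points, of the mean squared distance from the point to its own cluster, and let $\mu$ be the fraction of this sum due to mislabeled points. For every fixed $\delta>0$, we give a polynomial-time $(1+\delta+O(\sqrt\mu))$-approximation that assumes nothing about the instance or the labels. Consequently, if each label is wrong with probability at most $\varepsilon$, the expected ratio is $1+O(\sqrt\varepsilon)$ for all cluster sizes, even if the errors are correlated and an adversary chooses the wrong labels. The dependence on $\mu$ is optimal: a ratio of $1+c\sqrt\mu$ is NP-hard for some constant $c>0$.

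**Keywords:** $k$-means, noisy labels, Lagrangian relaxation, hardness of approximation.

## 1. Introduction

The input to the $k$-means problem is a multiset $P\subset\mathbb R^d$ of $n\ge k$ points. The task is to choose a set $T$ of at most $k$ centers minimizing
$$\operatorname{cost}(P,T)=\sum_{p\in P}d(p,T)^2,\qquad d(p,T)=\min_{c\in T}\|p-c\|.$$
The problem is APX-hard (Awasthi et al., 2015).

Gamlath, Lattanzi, Norouzi-Fard and Svensson (2022) studied how much a noisy copy $O'=(O'_1,\dots,O'_k)$ of an optimal clustering $O=(O_1,\dots,O_k)$ helps. They showed that it does not help if an adversary may change an $\varepsilon$ fraction of all labels. It gives ratio $1+O(\varepsilon)$ if $|O_i\Delta O'_i|\le\varepsilon|O_i|$ for every $i$. Under proportional or uniform random noise it gives ratio $1+o(1)$, provided that every cluster has at least $\log^{200}n$ points, and also $k^{200}\log n$ points in the uniform case.

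Each positive result puts a condition on *every* cluster. Without one, random noise looks much like the adversary. If clusters have constant size, a constant fraction of them lose all their labels, and missing a single cluster can make the ratio unbounded. Is rare random noise still easier than rare adversarial noise on an arbitrary instance? More generally, since the number of wrong labels does not control the difficulty, what does?

**Our results and overview of techniques.** Let $o_i$ be the centroid of $O_i$, let $r_i^2=\operatorname{cost}(O_i,o_i)/|O_i|$, and let $\operatorname{cost}(O)=\sum_i\operatorname{cost}(O_i,o_i)$. The *share* of a point $p\in O_i$ is
$$\omega(p)=\frac1{|O_i|}\sum_{q\in O_i}\|p-q\|^2=\|p-o_i\|^2+r_i^2 .$$
The shares sum to $2\operatorname{cost}(O)$. With $M=\bigcup_i(O_i\setminus O'_i)$ denoting the mislabeled points, the *mislabeled share* is
$$\mu=\omega(M)/\omega(P),$$
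where $0/0=0$. A small $\mu$ allows any number of cheap clusters to be mislabeled completely, and any label to be carried mostly by wrong points.

**Theorem 1.1** *(Informal version of Theorem 3.1) For every fixed $\delta>0$, there is a $(1+\delta+O(\sqrt\mu))$-approximation algorithm for $k$-means with arbitrary labels. It does not need to know $\mu$.*

Shares do not depend on the labels, so random noise cannot aim at the points with large shares. This answers the first question.

**Theorem 1.2** *(Informal version of Theorem 4.1) If each point is mislabeled with probability at most $\varepsilon$, there is an algorithm with expected ratio $1+O(\sqrt\varepsilon)$ on every instance.*

One might expect the loss to be linear in $\mu$, because a constant-factor approximation of the lost clusters costs only $O(\mu)\cdot\mathrm{OPT}$. This is false.

**Theorem 1.3** *There is a constant $c>0$ such that, for every $\mu_0\in(0,1]$, it is NP-hard to approximate $k$-means within $1+c\sqrt{\mu_0}$, given labels with $\mu\le\mu_0$ for an optimal clustering. This holds even if each cluster keeps either all of its labels or none.*

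The algorithm first replaces the bound $k$ by a price $\lambda$ per center. Each point receives a budget, computed without labels, that suffices to serve it if its cluster is lost. Each label then bids for a center that lets its points spend less than their budgets. The difficulty is that $\lambda k$ can be far larger than $\mathrm{OPT}$, so we cannot afford to pay twice for even a small fraction of each center. We therefore let bids collect from nearby points with other labels, and we recover anything collected twice by dropping centers (Section 2). To open only $k$ centers, we pass from low prices to high prices while changing the bid centers one at a time (Section 3). Theorem 1.3 is proved in Appendix C.

Our constants are large, and the degree of the running time grows with $1/\delta$. The results complement the sharper bounds of Gamlath et al. under their assumptions. We do not know whether $\sqrt\varepsilon$ is optimal for independent noise.

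**Related work.** Ergun et al. (2022) and Nguyen et al. (2023) obtain ratio $1+O(\varepsilon)$ in near-linear time when every label has precision and recall at least $1-\varepsilon$. Later work gives faster algorithms (Huang et al., 2025), treats general metrics (Fan and Shin, 2025), and treats $k$-median in high dimension (Cheng et al., 2026). These papers keep the per-cluster assumption. To our knowledge, no ratio tending to $1$ with the noise rate was known for random noise on arbitrary instances. Antoniadis et al. (2024) weigh prediction errors by cost for selection problems such as vertex cover, where the loss is linear.

Our budgets are a squared-distance form of the radii of Mettu and Plaxton (2003). The Lagrangian approach and the rounding in Lemma A.2 are due to Jain and Vazirani (2001). Reaching $k$ centers through a slowly changing sequence of solutions is an idea of Ahmadian et al. (2017). We remove surplus centers by treating stable instances separately, as do Cohen-Addad et al. (2025), using the scheme of Awasthi et al. (2010).

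## 2. Clustering with a Price per Center

In this section each center costs $\lambda>0$ and any number may be opened. Fix $\eta\in\{1,\frac12,\frac14,\dots\}$ and set
$$\alpha=1+\eta,\qquad K=10^4/\eta .$$
Throughout, $O(\cdot)$ hides absolute constants, $x_+=\max(x,0)$, and $d(p,\emptyset)=\infty$. We write $\mathrm{Ball}(c,\rho)$ for the points of $P$ within distance $\rho$ of $c$. Centers are counted with multiplicity.

Let $F$ be the set of centroids of all multisets of $1/\eta$ points of $P$. The clustering $O$ appears only in the analysis and need not be optimal.

### Overview of the techniques

The *budget* of $p\in P$ is
$$\psi(p)=\min_{\emptyset\ne B\subseteq P}\frac{\lambda+K\operatorname{cost}(B,p)}{|B|}.$$
It is computed by sorting the points by distance from $p$. Taking $B=O_i$ gives
$$\psi(p)\le \lambda/|O_i|+K\omega(p)\qquad\text{for }p\in O_i. \tag{1}$$
For center sets $Q$ and $S$, define
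$$\Pi(Q)=\lambda|Q|+\sum_{p\in P}\min\{\psi(p),\,\alpha\, d(p,Q)^2\},$$
$$H(Q,S)=\sum_{p\in P}\min\{d(p,Q)^2,\,9\,d(p,S)^2\}.$$
Note that $\operatorname{cost}(P,Q\cup S)\le H(Q,S)$. The next lemma, proved in Appendix B.1, says that the budgets pay for whatever $Q$ fails to serve.

**Lemma 2.1** *Given $Q$, one can compute in polynomial time a set $S\subseteq P$ with $H(Q,S)+\lambda(|Q|+|S|)\le\Pi(Q)$.*

It remains to make $\Pi(Q)$ small. Define the gains
$$g(p,c)=(\psi(p)-\alpha\|p-c\|^2)_+,\qquad \hat g(p,c)=(\psi(p)-\alpha^2\|p-c\|^2)_+ ,$$
so that $\Pi(Q)=\psi(P)+\lambda|Q|-\sum_p\max_{c\in Q}g(p,c)$, with an empty maximum read as $0$.

Suppose each label counted only the gains of its own points. A cluster of negligible cost would then pay $\lambda$ for its center, and a further $\lambda/|O_i|$ for each mislabeled point. To prevent this, a label may also count the gains of some *guests*, provided it has many *witnesses* near them.

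**Definition 2.2** *A* bid *of label $j$ is of one of three types.*

1. *A* pass *has no center and has value $0$.*
2. *A* plain bid *has a center $c\in F$. We set $G=W=\emptyset$ and $\theta=E=0$.*
3. *An* extended bid *has a center $c\in F$, an integer $m\in[n]$, guests $G\subseteq \mathrm{Ball}(c,\rho)\setminus O'_j$ and witnesses $W\subseteq\mathrm{Ball}(c,\rho)\cap O'_j$, where $\rho^2=\lambda/(200Km)$. We require*
$$|W|=\lceil m/2\rceil,\qquad \theta:=|G|/|W|\le 1/12,\qquad |\mathrm{Ball}(c,3\rho)\setminus O'_j|<m/4,$$
*and we set*
$$E=\sum_{p\in G}\Big[\big(\psi(p)-\tfrac\lambda m\big)_++K\|p-c\|^2\Big]+\theta\sum_{q\in W}\Big[\big(\tfrac\lambda m-\psi(q)\big)_++K\|q-c\|^2\Big].$$

*The* net gain *$N$ and the* value *$V$ of a plain or extended bid are*
$$N=\sum_{p\in O'_j}\hat g(p,c)+\sum_{p\in G}g(p,c)-\lambda,\qquad V=N-\theta N_+-E .$$

A bid of maximum value can be found in polynomial time for fixed $\eta$. Indeed, $V$ equals $(1-\theta)N-E$ whenever either is positive. Once $c$, $m$ and $|G|$ are fixed, this expression is additive over $G$ and $W$, so sorting maximizes it.

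The next lemma is proved in Appendix B.2.

**Lemma 2.3** *There is an absolute constant $C_1$ such that every label $j$ has a bid of value at least*
$$\psi(O_j)-\lambda-\alpha^3\operatorname{cost}(O_j,o_j)-C_1K\,\omega(O_j\setminus O'_j).$$

Summing over $j$, the best bids satisfy $\psi(P)-\sum_jV_j\le Z+\lambda k$, where
$$Z=\alpha^3\operatorname{cost}(O)+C_1K\omega(M)=\big(1+O(\eta+\mu/\eta)\big)\operatorname{cost}(O). \tag{2}$$

### 2.1. Recovering gains that were counted twice

A *profile* is a choice of one bid per label in which the sets $G_j\cup W_j$ are pairwise disjoint.

**Lemma 2.4** *Extended bids of different labels, made at prices within a factor $2$ of each other, have disjoint balls $\mathrm{Ball}(c,\rho)$ and $\mathrm{Ball}(c',\rho')$.*

**Proof** Suppose the balls meet and $\rho'\le\rho$. Then $m'\ge m/2$ and $W'\subseteq\mathrm{Ball}(c,3\rho)$. So this ball contains at least $m/4$ points with the other label, contrary to Definition 2.2. ∎

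A guest may be counted both by its host and by its own label. In that case the host's witnesses would also gain from the other label's center, so we can save by dropping the host. For a label $j$ that does not pass, define its *saving* from a center $x$, and its best saving, by
$$s_j(x)=\sum_{q\in W_j}g(q,x)-(N_j)_+,\qquad s_j=\max\Big\{0,\ \max_{i\ne j}s_j(c_i)\Big\}.$$
Let $\Gamma=\sum_js_j$.

**Lemma 2.5** *Fix a profile and a set $D$ of labels that do not pass. Let $Q$ consist of the centers of the labels outside $D$ and $e$ further centers. Give each $j\in D$ a* parent *$\pi(j)\in Q$. Then*
$$\Pi(Q)\le\psi(P)-\sum_jV_j+\frac{\Gamma}{12}-\sum_{j\in D}s_j(\pi(j))+e\lambda .$$

**Proof** Let $p\in G_j$ have label $i$, and suppose $i$ does not pass. For $q\in W_j$, inequality (4) of Appendix A gives
$$\alpha\|q-c_i\|^2\le\alpha^2\|p-c_i\|^2+K\|p-c_j\|^2+K\|q-c_j\|^2 .$$
Hence
$$\hat g(p,c_i)\le g(q,c_i)+\big(\psi(p)-\tfrac\lambda{m_j}\big)_++\big(\tfrac\lambda{m_j}-\psi(q)\big)_++K\|p-c_j\|^2+K\|q-c_j\|^2 .$$
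Average over $q\in W_j$ and sum over $p\in G_j$. The guests of $j$ thus contribute at most $\theta_j(s_j+(N_j)_+)+E_j$ to the net gains of their own labels.

Now assign points to $Q$ as follows:

- Guests of a label $j\notin D$ go to $c_j$.
- Witnesses of a label $j\in D$ go to $\pi(j)$.
- Every other point goes to the center of its label, if that label lies outside $D$ and does not pass.

Disjointness makes this well defined. It shows that
$$\sum_p\max_{c\in Q}g(p,c)-\lambda(|Q|-e)\ \ge\ \sum_{j\notin D}\big[N_j-\theta_j(s_j+(N_j)_+)-E_j\big]+\sum_{j\in D}\big[s_j(\pi(j))+(N_j)_+\big],$$
where passes are omitted. Each term of the first sum is at least $V_j-s_j/12$. Each term of the second is at least $V_j+s_j(\pi(j))$. ∎

Let each label $j$ with $s_j>0$ point to a label attaining $s_j$. A loopless graph with out-degrees at most one can be 3-colored efficiently. One color class therefore gives a set $D$ whose parents belong to labels outside $D$ and whose *weight* $\sum_{j\in D}s_j$ is at least $\Gamma/3$. We call it the *drop set* of the profile.

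This is four times the weight that Lemma 2.5 needs to cancel $\Gamma/12$. The next section uses the slack.

## 3. Opening Only $k$ Centers

**Theorem 3.1** *There are an absolute constant $C$ and a randomized algorithm with the following guarantee. The input is $P$, $k$, an arbitrary labeling $O'$ and $\delta>0$. The running time is polynomial for fixed $\delta$. The output is a set $T$ of at most $k$ centers such that, for every clustering $O$ with mislabeled share $\mu$,*
$$\mathbb E[\operatorname{cost}(P,T)]\le(1+\delta+C\sqrt\mu)\operatorname{cost}(O).$$

Changing one bid can change the entire drop set. We first show how to move between drop sets gradually.

**Lemma 3.2** *Given $\Lambda>0$, let $\Delta=\Lambda/n$. For fixed $\eta$, one can compute in polynomial time center sets $Q_0,\dots,Q_\tau$ and prices $\Delta=\lambda_0\le\dots\le\lambda_\tau=\Lambda$ such that:*

1. *consecutive sets differ by at most one insertion or deletion, and consecutive prices differ by at most $\Delta$;*
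2. *at price $\lambda_t$, we have $\Pi(Q_t)\le Z+\lambda_tk+O(\Lambda)$.*

**Proof** Call a set *good* at a price if it satisfies the bound in item 2.

*The profiles.* Compute the best bids at the prices $\Delta,2\Delta,\dots,n\Delta$. Pass from each profile to the next by replacing one bid at a time, and give the intermediate choices the lower price. They are profiles by Lemma 2.4.

To evaluate a bid at another price, keep $c,m,G,W$ and recompute the formulas. Lemma 2.5 still applies, since it uses only disjointness and $\theta\le1/12$.

Each $\psi(p)$ is 1-Lipschitz in $\lambda$. A price change of $\Delta$ therefore changes each of $V_j$, $s_j(x)$ and the bound of Lemma 2.3 by
$$O(|O_j|+|O'_j|+|G_j|+|W_j|+1)\,\Delta .$$
These errors sum to $O(\Lambda)$ over all labels. Likewise, $\lambda k$ and $\Pi(Q)$ change by $O(\Lambda)$ when $|Q|\le k+1$.

By Lemma 2.3, every profile in our sequence thus satisfies $\psi(P)-\sum_jV_j\le Z+\lambda k+O(\Lambda)$. By Lemma 2.5, its centers outside its drop set form a good set. Taking $B=W_j$ in the definition of $\psi$ also shows that every saving is at most $\psi(W_j)\le\Lambda+4K\rho_j^2m_j\le2\Lambda$.

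*Linking consecutive profiles.* Suppose two profiles differ in the bid of label $i$. Let $D$ and $D'$ be their drop sets, each with its own parents and weights. Let $\Gamma$ be the smaller of their two totals.

Keep both centers of label $i$ open during the transition, and remove $i$ from $D$ and $D'$. This adds at most two centers at either end, which we insert or delete one at a time at cost $O(\Lambda)$. Both drop sets still weigh at least $\Gamma/3-2\Lambda$.

Split $D$ into two parts whose weights differ by at most $2\Lambda$. For one of the parts, call it $D_1$, the members of $D'$ whose parent does not belong to a label of $D_1$ carry at least half the weight of $D'$. Split these members into two parts in the same way. For one of those parts, call it $Y'$, the members of $D_1$ whose parent does not belong to a label of $Y'$ carry at least half the weight of $D_1$. Call these members $Y$.

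Then $Y$ and $Y'$ each weigh at least $\Gamma/12-O(\Lambda)$, and none of their parents belongs to a label of $Y\cup Y'$. Change the set of dropped labels one at a time along
$$D\ \supseteq\ Y\ \subseteq\ Y\cup Y'\ \supseteq\ Y'\ \subseteq\ D'.$$
Every set on the way contains $Y$ or $Y'$, and its members have open parents. Apply Lemma 2.5 to the profile whose total is $\Gamma$, with $e\le1$. The dropped labels have the same bids in both profiles, so their savings sum to at least $\Gamma/12-O(\Lambda)$. Hence every center set on the way is good at either price. We give it the earlier one. ∎

**Proof of Theorem 3.1** Compute a constant-factor approximation (Jain and Vazirani, 2001), and let $U$ be its cost. If $U\le\operatorname{cost}(O)$, it already meets the bound, so assume $\operatorname{cost}(O)<U$.

Run the procedure below for every $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta\ge\delta/2$, assuming $\delta\le1$. Return the cheapest solution with at most $k$ centers found, including the initial approximation. We analyze the smallest $\eta\ge\max(\delta,\sqrt\mu)$ and prove ratio $1+O(\eta)$. Rescaling $\delta$ then gives the theorem.

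Set $\Lambda=\eta U$. By (2), we have $Z+O(\Lambda)=(1+O(\eta))\operatorname{cost}(O)$. Apply Lemma 3.2, and complete each $Q_t$ by the set $S_t$ of Lemma 2.1. With $k_t=|Q_t|+|S_t|$,
$$H(Q_t,S_t)\le Z+\lambda_t(k-k_t)+O(\Lambda). \tag{3}$$

**Case 1: $k_0\le k$.** The set $Q_0\cup S_0$ suffices, since $\lambda_0k\le\Lambda$.

**Case 2: $k_t>k\ge k_{t+1}$ for some $t$.** If $k_{t+1}=k$, we are done by (3). Otherwise, let $Q=Q_t\cup Q_{t+1}$, so that $|S_{t+1}|\le k-|Q|<|S_t|$. Write $k-|Q|=a|S_{t+1}|+(1-a)|S_t|$.

Lemma A.2 gives at most $k$ centers of expected cost at most $aH(Q,S_{t+1})+(1-a)H(Q,S_t)$. We have $ak_{t+1}+(1-a)k_t\ge k-1$. Both counts are $O(n)$, and the two prices differ by at most $\Lambda/n$. So (3) bounds the expected cost by $Z+O(\Lambda)$.

**Case 3: $k_\tau>k$.** By (3), the set $T=Q_\tau\cup S_\tau$ costs at most $Z+O(\Lambda)$. Since $H\ge0$, it has at most $k+Z/\Lambda+O(1)=k+O(1/\eta)$ centers. Let $L=\eta^{-2}$. Write $\mathrm{OPT}_h$ for the optimum with $h$ centers, with $\mathrm{OPT}_0=\infty$.

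Suppose some $h\ge1$ with $k-L<h\le k$ has $\mathrm{OPT}_{h-1}>(1+\eta^3)\mathrm{OPT}_h$. The largest such $h$ satisfies $\mathrm{OPT}_h\le(1+\eta^3)^L\mathrm{OPT}\le e^\eta\,\mathrm{OPT}$. Running the algorithm of Theorem A.3 for all these values of $h$ gives ratio $1+O(\eta)$ with probability at least $1-\eta$. Failure adds at most $\eta U$ to the expectation.

If there is no such $h$, then $k>L$ and $\mathrm{OPT}_{k-L}\le3\,\mathrm{OPT}$. Repeatedly delete the center of $T$ whose removal is cheapest, until $k$ remain. By Lemma A.4, each deletion multiplies $\operatorname{cost}(P,T)+12\,\mathrm{OPT}$ by at most $1+2\eta^2$. There are $O(1/\eta)$ deletions, so the cost grows by $O(\eta)\operatorname{cost}(O)$. The algorithm tries both alternatives. ∎

## 4. Stochastic Noise on Arbitrary Instances

**Theorem 4.1** *Fix $\varepsilon\in(0,1)$. Let $O$ be an optimal clustering of any instance. Let $O'$ be drawn from any distribution under which each point is mislabeled with probability at most $\varepsilon$. Given $P$, $k$ and $O'$, one can compute in polynomial time at most $k$ centers of expected cost at most $(1+O(\sqrt\varepsilon))\cdot\mathrm{OPT}$.*

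**Proof** Linearity of expectation gives $\mathbb E[\mu]\le\varepsilon$, so $\mathbb E[\sqrt\mu]\le\sqrt\varepsilon$. Apply Theorem 3.1 with $\delta=\sqrt\varepsilon$. ∎

This covers the proportional and uniform models of Gamlath et al. It also covers an adversary who is handed a random $\varepsilon$ fraction of the points and relabels them freely. Their hardness result for adversarial noise therefore depends on the adversary choosing *which* points to corrupt.

## References

S. Ahmadian, A. Norouzi-Fard, O. Svensson, and J. Ward. Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. *FOCS*, 2017.

A. Antoniadis, M. Eliáš, A. Polak, and M. Venzin. Approximation algorithms for combinatorial optimization with predictions. arXiv:2411.16600, 2024.

P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. *FOCS*, 2010.

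P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop. The hardness of approximation of Euclidean $k$-means. *SoCG*, 2015.

K. Cheng, S. Song, G. Mo, and H. Ding. Sample-and-search: An effective algorithm for learning-augmented $k$-median clustering in high dimensions. arXiv:2603.10721, 2026.

M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354(3), 2006.

V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. *STOC*, 2025.

J. Ergun, Z. Feng, S. Silwal, D. P. Woodruff, and S. Zhou. Learning-augmented $k$-means clustering. *ICLR*, 2022.

C. Fan and K. Shin. Learning augmented graph $k$-clustering. *COLT*, 2025.

B. Gamlath, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. Approximate cluster recovery from noisy labels. *COLT*, 2022.

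J. Huang, Q. Feng, Z. Huang, Z. Zhang, J. Xu, and J. Wang. New algorithms for the learning-augmented $k$-means problem. *ICLR*, 2025.

M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.

K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2), 2001.

R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.

T. Nguyen, A. Chaturvedi, and H. L. Nguyen. Improved learning-augmented algorithms for $k$-means and $k$-medians clustering. *ICLR*, 2023.

## Appendix A. Basic Results

We use the inequality
$$\|x+y\|^2\le(1+\eta)\|x\|^2+(1+1/\eta)\|y\|^2 . \tag{4}$$
If $X$ has centroid $\bar x$, then $\operatorname{cost}(X,c)=\operatorname{cost}(X,\bar x)+|X|\,\|c-\bar x\|^2$. Moreover, $|X|\operatorname{cost}(X,\bar x)$ is the sum of the squared distances over unordered pairs in $X$.

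**Lemma A.1 (Inaba et al., 1994)** *For each nonempty $O_j$, some $c\in F$ has $\|c-o_j\|^2\le\eta r_j^2$.*

**Proof** For the centroid of $1/\eta$ independent uniform samples from $O_j$, the expected squared distance to $o_j$ is $\eta r_j^2$. ∎

**Lemma A.2** *Let $|S_1|\le h<|S_2|$ for an integer $h$, and write $h=a|S_1|+(1-a)|S_2|$. One can efficiently sample a set $S$ of $h$ centers such that, for every $Q$,*
$$\mathbb E[\operatorname{cost}(P,Q\cup S)]\le aH(Q,S_1)+(1-a)H(Q,S_2).$$

**Proof** Choose $S_2'\subseteq S_2$ of size $|S_1|$ that contains a nearest point of $S_2$ to each point of $S_1$. Open $S_1$ with probability $a$, and $S_2'$ otherwise. Also open $h-|S_1|$ uniformly random points of $S_2\setminus S'_2$.

Each point of $S_1$ is open with probability at least $a$, and each point of $S_2$ with probability at least $1-a$. Fix $p$ and let $d_i=d(p,S_i)$. We always have $d(p,S)\le2d_1+d_2\le3\max(d_1,d_2)$. Bound $d(p,S)$ by the smaller $d_i$ when the corresponding center is open, and by $3\max(d_1,d_2)$ otherwise. Capping at $d(p,Q)$, squaring and summing gives the claim. ∎

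**Theorem A.3 (Awasthi, Blum and Sheffet, 2010)** *For all fixed $\zeta,\eta>0$, there is a polynomial-time algorithm for Euclidean $k$-means with the following guarantee. If $\mathrm{OPT}_{h-1}>(1+\zeta)\mathrm{OPT}_h$, it returns $h$ centers of cost at most $(1+\eta)\mathrm{OPT}_h$ with probability at least $1-\eta$.*

**Lemma A.4** *If $|T|\ge k>L$, then some center of $T$ can be deleted at a cost increase of at most $(2\operatorname{cost}(P,T)+8\,\mathrm{OPT}_{k-L})/L$.*

**Proof** Let $A$ be an optimal set of $k-L$ centers, and let $T'$ consist of a nearest center of $T$ to each member of $A$. Then $d(p,T')\le d(p,T)+2d(p,A)$. When a center of $T\setminus T'$ is deleted, its points can move to $T'$. There are at least $L$ such centers, and their deletion costs sum to at most $\operatorname{cost}(P,T')\le2\operatorname{cost}(P,T)+8\,\mathrm{OPT}_{k-L}$. ∎

## Appendix B. Details of Clustering with a Price per Center

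### B.1. Spending the budgets (proof of Lemma 2.1)

Define
$$h(q)=\min\{d(q,Q),\,3d(q,S)\},\qquad a(q)=\min\{\psi(q),\,\alpha h(q)^2\}.$$
Starting from $S=\emptyset$, add a point of $P$ to $S$ whenever doing so lowers $\sum_qa(q)$ by at least $\lambda$. This stops within $n$ steps and maintains
$$\sum_qa(q)+\lambda(|Q|+|S|)\le\Pi(Q).$$
It suffices to show that, at the end, $h(q)^2\le\psi(q)$ for all $q$. For then $H(Q,S)=\sum_qh(q)^2\le\sum_qa(q)$.

Suppose not. Among the points with $h(p)^2>\psi(p)$, choose $p$ with the smallest budget. Let $b^2=\psi(p)$ and $r=\eta b/100$. Let $c$ minimize $\psi$ on $\mathrm{Ball}(p,3r)$, so that $\psi(c)\le b^2$. We show that $p$ or $c$ could still be added.

The function $h$ is 3-Lipschitz, so $h(q)\ge b-3\|p-q\|$. The choice of $p$ gives $\psi(q)\ge\min\{b^2,h(q)^2\}$. Therefore
$$a(q)\ge b^2-6b\|p-q\|\qquad\text{for all }q\in P. \tag{5}$$
If $\|p-q\|\le3r$, then $\alpha h(q)^2\ge(1+\eta)(1-0.18\eta)b^2\ge b^2$. So
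$$a(q)\ge\psi(c)\qquad\text{for all }q\in\mathrm{Ball}(p,3r). \tag{6}$$

For $x\in\{p,c\}$, let $B_x$ attain the minimum defining $\psi(x)$, and write $t_q=\|q-x\|$. Note that $|B_x|\ge\lambda/b^2$. After adding $x$ we would have $a(q)\le18t_q^2$. The decrease would therefore be at least
$$\sum_{q\in B_x}\big(a(q)-18t_q^2\big)=\lambda+(K-18)\sum_{q\in B_x}t_q^2-\sum_{q\in B_x}\big(\psi(x)-a(q)\big). \tag{7}$$
By (5),
$$\psi(x)-a(q)\le6b(t_q+3r)\le\frac{2400}{\eta}\max(t_q,r)^2 . \tag{8}$$
Call $q\in B_x$ *far* if $t_q>r$, and *near* otherwise.

**Case 1: for some $x\in\{p,c\}$, at least a quarter of $B_x$ is far.** Then $\sum_{B_x}\max(t_q,r)^2\le4\sum_{B_x}t_q^2$. Since $K-18\ge9600/\eta$, (8) shows that (7) is at least $\lambda$.

**Case 2: $\|p-c\|\le2r$.** Take $x=c$. Near points have $\psi(c)-a(q)\le0$ by (6), and (8) handles the far points. Again (7) is at least $\lambda$.

**Case 3: neither holds.** The near points of $B_p$ and of $B_c$ form disjoint sets. Together they contain at least $3\lambda/(2b^2)$ points, all within $4r$ of $p$. By (5), adding $p$ lowers $a$ at each of them by at least $b^2-24br-288r^2\ge2b^2/3$. The total decrease is at least $\lambda$.

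Each case contradicts termination. ∎

### B.2. Every label has a good bid (proof of Lemma 2.3)

If $O_j$ is empty, passing suffices. Otherwise let $m=|O_j|$, $M_j=O_j\setminus O'_j$ and $\rho^2=\lambda/(200Km)$. Take $c$ from Lemma A.1. Then $\operatorname{cost}(O_j,c)\le\alpha mr_j^2$, and $\|p-c\|^2\le2\omega(p)$ for $p\in O_j$. Put
$$X=\psi(O_j)-\lambda-\alpha^2\operatorname{cost}(O_j,c).$$
It suffices to find a bid of value at least $X-O(K)\,\omega(M_j)$.

We use three facts:

- (i) $\omega(M_j)\ge|M_j|r_j^2$, by the definition of shares.
- (ii) $X\le2Kmr_j^2$, by (1).
- (iii) If $p\in O_j$ has $\omega(p)\ge\rho^2/8$, then $\psi(p)\le1601K\omega(p)$, again by (1).

**Case 1: $X\le0$ or $|M_j|>m/24$.** Then $X\le48K\omega(M_j)$ by (i) and (ii), so passing suffices.

**Case 2: $r_j^2\ge\rho^2/8$.** The plain bid at $c$ has value at least $X-\psi(M_j)$, and (iii) applies to all of $M_j$.

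**Case 3: neither holds.** We use an extended bid. Since $\operatorname{cost}(O_j,c)<m\rho^2/4$, fewer than $m/4$ points of $O_j$ lie outside $\mathrm{Ball}(c,\rho)$. The ball therefore contains at least $m/2$ correctly labeled points of $O_j$, and we choose $W$ among them. Let $G=M_j\cap\mathrm{Ball}(c,\rho)$. Then $\theta\le2|M_j|/m\le1/12$.

To check the last requirement of Definition 2.2, suppose $|\mathrm{Ball}(c,3\rho)\setminus O'_j|\ge m/4$. At least $m/5$ of these points lie outside $O_j$. Let $B$ consist of those points together with $O_j$, so that $|B|\ge6m/5$ and $\operatorname{cost}(B,c)\le9\rho^2|B|$. Using $B$ in the budget of every point of $O_j$ gives
$$\psi(O_j)\le\frac56\lambda+2Km\Big(9+\frac14\Big)\rho^2<\lambda .$$
This contradicts $X>0$, so the bid is valid.

Its net gain satisfies $N\ge X-\psi(M_j\setminus G)$. Points of $M_j\setminus G$ have $\omega(p)\ge\rho^2/2$, so (iii) applies to them. Since $N-\theta N_+$ increases with $N$,
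$$N-\theta N_+\ge X-1601K\omega(M_j)-\theta X\ge X-1605K\omega(M_j),$$
where the last step uses (i) and (ii).

It remains to bound $E$. By (1), its first sum is at most $3K\omega(M_j)$. For the second sum, $X>0$ gives $\psi(O_j)\ge\lambda$, so
$$\sum_{q\in O_j}\big(\tfrac\lambda m-\psi(q)\big)_+\le\sum_{q\in O_j}\big(\psi(q)-\tfrac\lambda m\big)_+\le2Kmr_j^2 .$$
Also $K\operatorname{cost}(W,c)\le2Kmr_j^2$. The second term of $E$ is thus at most $4\theta Kmr_j^2\le8K\omega(M_j)$. Hence $V\ge X-1616K\omega(M_j)$. ∎

## Appendix C. Hardness of Approximation

We prove Theorem 1.3. The notation introduced here is local to this appendix.

There is a constant $\gamma>0$ for which the following problem is NP-hard (Chlebík and Chlebíková, 2006). Given a cubic graph $(V,E)$ on $N$ vertices and an integer $s$, distinguish independence number at least $s$ from independence number at most $s-\gamma N$. We may assume $N/4\le s\le N$.

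The reduction uses groups of points of diameter about $\sigma$. A group kept as its own cluster is mislabeled, but costs only about $\sigma^2$. A group without a center gains about $\sigma$ by splitting according to its labels. This gain is enough to support interactions of order $\sigma$ between groups.

**The instance.** Let $H=\lceil3\cdot10^4/\sqrt{\mu_0}\rceil$ and $\sigma=300/H\le0.01\sqrt{\mu_0}$. Let $(\mathbf e_v)_{v\in V}$ be the standard basis of $\mathbb R^V$. For each edge $f=uv$, create the following points, all with label $f$:

- an *anchor*, consisting of $H$ copies of $a_f=\mathbf e_u+\mathbf e_v$;
- two *light* points $p_{v,f}=(2-\sigma)\mathbf e_v+\sigma\mathbf e_u$ and $p_{u,f}=(2-\sigma)\mathbf e_u+\sigma\mathbf e_v$, called the anchor's *own* points.

The three points $p_{v,f}$ with $f\ni v$ form the *group* of $v$. Set $k=|E|+N-s$. No point carries any of the other $N-s$ labels.

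Let $d_0=2(1-\sigma)^2$. Direct calculation gives the following facts.

1. The own points of an anchor are at squared distance $d_0$ from it, in opposite directions.
2. Every other light point is at squared distance between $d_0+2\sigma$ and $6$ from it.
3. A group costs $2\sigma^2$. Points of different groups are at squared distance at least $7$. So any $t$ light points cost at least $3.5(t-3)$.
4. Any $g\ge1$ anchors together cost at least $H(g-1)$.

**A lower bound for every clustering.** We may assume that no anchor is split, since coincident points can go to the same nearest center. Let
$$\beta=\frac{d_0H}{H+1}\in[1.9,2],\qquad \lambda=3\beta-2\sigma^2\le6 .$$
For a cluster $S$ with $g$ anchors and $t$ light points, let $\operatorname{cost}(S)$ be its cost at its centroid, and define
$$R(S)=\operatorname{cost}(S)+\lambda(1-g)-\beta t .$$
Any partition into $k$ possibly empty clusters then costs exactly $C^*+\sum_SR(S)$, where
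$$C^*=3\beta s+2\sigma^2(N-s)\le6N .$$
Call $S$ *regular* if it is a group, a single anchor, or an anchor with one own point. Regular clusters have $R(S)=0$. We claim that every other cluster satisfies
$$R(S)\ge\frac{t+(g-1)_+}{H}. \tag{9}$$

**Case $g=0$.** If $t\le2$, then $R\ge\lambda-2\beta\ge1$. If $t=3$, at least two pairs lie in different groups, so $R\ge14/3-2\sigma^2\ge1$. If $t\ge4$, then $R\ge1.5(t-3)-2\sigma^2\ge t/4$.

**Case $g=1$.** If $t\ge8$, then $R\ge1.5t-10.5\ge t/8$. If $S$ is an anchor with exactly its two own points, then $R=2d_0/(H+1)\ge2/H$. Otherwise $t\le7$, and some light point is not an own point of the anchor $a$. Then
$$\operatorname{cost}(S)=\sum_{p\in S}\|p-a\|^2-\frac{\big\|\sum_{p\in S}(p-a)\big\|^2}{H+t}\ge td_0+2\sigma-\frac{49\cdot6}{H},$$
so $R\ge306/H$.

**Case $g\ge2$.** Here $R\ge(H-6)(g-1)+1.5t-10.5\ge g-1+t$.

This proves (9). In particular, $\mathrm{OPT}\ge C^*$.

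**Completeness.** Let $I$ be an independent set of size $s$. For $v\in I$, put each $p_{v,f}$ with the anchor of $f$. Make the other $N-s$ groups into clusters, indexed by the unused labels. Every cluster is regular, so this clustering is optimal.

The clusters with anchors keep all their labels, and the others keep none. Since $s\ge N/4$,
$$\mu=\frac{2\sigma^2(N-s)}{C^*}\le2\sigma^2\le\mu_0 .$$

**Soundness.** Consider any clustering. Let $x$ be the number of light points in irregular clusters, and let $y=\sum_S(g(S)-1)_+$. Exactly $N-s+y$ clusters contain no anchor, so at most that many groups are clusters.

Hence at least $s-x-y$ vertices have all three of their points in regular clusters with anchors. These vertices are independent, because a regular cluster contains at most one own point of its anchor.

If the independence number is at most $s-\gamma N$, then $x+y\ge\gamma N$, and (9) gives
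$$\mathrm{OPT}\ge C^*+\frac{\gamma N}{H}\ge\Big(1+\frac{\gamma}{6H}\Big)C^* .$$
Since $H=O(1/\sqrt{\mu_0})$, a $(1+c\sqrt{\mu_0})$-approximation with a small enough absolute constant $c$ distinguishes the two cases. ∎
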